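# Exact Approximation Thresholds for ∞-Wasserstein Two-stage Programs with Product Supports and $L_\infty$ Reference Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie (2019) showed that a distributionally robust two-stage stochastic program (DRTSP) over an ∞-Wasserstein ball is a linear program if the reference distance is $L_\infty$, the technology matrix is nonnegative, and the support is the whole space. Restricting the support reduces conservatism but can make the problem hard. We keep the first two conditions and determine how much support information can be used in polynomial time.

Around each sample, the *rectangular reformulation* retains only the convex hull of the objective parameters and the lowest value of each constraint parameter. For recourse functions with given Lipschitz constants, its additive error is at most an explicit geometric quantity $\Gamma$. Consider any class of supports that is closed under Cartesian powers and consists of products of finite unions of rational polyhedra. On such a class the reformulation is a linear program, and no polynomial-time algorithm guarantees a constant error below $\Gamma$ unless P = NP. Without any complexity assumption, no linear or semidefinite upper bound of polynomial size does so either.

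If the support is built from linear inequalities $a^\top v\ge\beta$ on the constraint parameters, with prescribed coefficient vectors, there are exactly two tractable families (unless P = NP). Either every vector has at most one positive entry, or every vector has a nonpositive sum.

**Key words:** distributionally robust, two-stage, support, reformulation, inapproximability.

## 1. Introduction

### 1.1. Setting

We study the DRTSP

$$\mathrm{OPT}=\min_{x\in X}\ c^\top x+\mathcal Z_\theta(x),\qquad \mathcal Z_\theta(x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Z(x,\tilde\xi)],\tag{1}$$

where $X$ is a nonempty rational polytope. A realization $\xi=(u,v)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ consists of objective parameters $u$ and constraint parameters $v$, and either part may be absent. The recourse function is

$$Z(x,u,v)=\min_y\{(Qu+q)^\top y:\ T(x)v+Wy\ge h(x)\},\tag{2}$$

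with $T$ and $h$ affine. The ambiguity set $\mathcal P$ contains the distributions on a closed support $\Xi$ that lie within ∞-Wasserstein distance $\theta$ of the empirical distribution of samples $\zeta^1,\dots,\zeta^N\in\Xi$. The reference distance is always $\|\cdot\|=\|\cdot\|_\infty$.

Xie (2019, Theorem 1) reformulated (1) as a linear program when $T(x)\ge0$ and $\Xi$ is the whole space. His Theorem 4 treats unconstrained binary parameters, with an integrality hypothesis when they enter the objective. His Section 5 advises modelers to add support information and warns that doing so may destroy tractability.

This leaves two questions. Which supports preserve tractability? For the others, how small an error can an efficient method guarantee?

### 1.2. Related Literature

Three lines of work are relevant.

(i) *Exact reformulations.* Bertsimas, Shtern and Sturt (2023) express ∞-Wasserstein problems as averages of robust problems. Static decisions are optimal under constraint-wise uncertainty (Ben-Tal et al. 2004). The preprint arXiv:2612.39687 uses a dominating distribution to solve problems with monotone costs and box support. Cottle and Veinott (1972) characterized the polyhedra that keep a least element under arbitrary lower bounds.

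(ii) *Error bounds.* Replacing an uncertainty set by a dominating corner is a classical device. Bertsimas and Goyal (2010) and Bertsimas, Goyal and Sun (2011) bound the loss of static decisions through the geometry of the set. Our Theorem 1 is an elementary bound of this kind. Tight examples for such bounds do not exclude better algorithms.

(iii) *Hardness.* Hanasusanto and Kuhn (2018), Xie (2019) and Subramanyam, El Tonbari and Kim (2020) prove NP-hardness for particular supports and norms. Poss et al. (2026) map the complexity of robust linear programs. Inapproximability is known for budgeted covering problems (Feige et al. 2007) and for norm maximization over polytopes (Brieden 2002).

We know of no earlier lower bound that matches an algorithm support by support. Our result resembles that of Raghavendra (2008), who showed under the Unique Games Conjecture that one relaxation is optimal for every constraint satisfaction problem. Here P ≠ NP suffices.

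### 1.3. Contributions

All results assume $T(x)\ge0$ and fixed Lipschitz constants for the recourse function.

(i) We define the *gap* $G$ of a support around a sample and show that it bounds the error of the rectangular reformulation (Theorem 1).

(ii) The main result is a matching lower bound on the Cartesian powers of any closed support (Theorem 2). It covers evaluation and optimization unless P = NP, and it covers the size of conic reformulations unconditionally. This gives the exact threshold $\Gamma$ for the classes described in the abstract (Theorem 3).

(iii) We classify the supports built from prescribed linear inequalities on the constraint parameters (Theorem 4) and compute the threshold in several cases.

In the lower bounds, the number of factors of the support grows and the recourse matrix is part of the input. They make no claim about a particular application such as facility location.

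Section 2 collects the tools. Section 3 gives the reformulation, Section 4 the lower bounds, and Section 5 the classification. Section 6 summarizes the results and Section 7 concludes.

*Notation.* We write $e$ for the all-one vector, $e_i$ for a unit vector, and $(\cdot)_+$ for the componentwise positive part. The power $\Xi^n$ consists of $n$ *blocks*, each a copy of $\Xi$ with its own objective and constraint parameters. The recourse problem may couple the blocks arbitrarily. Instance data, including samples and radii, are rational.

## 2. Preliminaries

Fix rational numbers $L_q,L_T>0$. We require the following for every $x\in X$.

- **(A1) Sign condition.** $T(x)\ge0$.
- **(A2) Lipschitz recourse.** On the cubes around the samples, with the radii under consideration, $Z(x,\cdot)$ is finite and
$$|Z(x,u,v)-Z(x,u',v')|\le L_q\|u-u'\|+L_T\|v-v'\|.$$

By (A1), $Z$ is nonincreasing in $v$. It is also convex in $v$. Assumption (A2) sets the scale for additive errors, and our hard instances satisfy it on the whole space.

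Let $V(\zeta,\theta)=\{\xi\in\Xi:\|\xi-\zeta\|\le\theta\}$. For a product support, this set is the product of the corresponding sets of the blocks.

**Lemma 1** (Bertsimas, Shtern and Sturt 2023; see Xie 2019, proof of Lemma 1).
$$\mathcal Z_\theta(x)=\frac1N\sum_{j=1}^N\max_{\xi\in V(\zeta^j,\theta)}Z(x,\xi).$$

For a 3-CNF formula $\varphi$ on $\nu$ variables, let $\mathrm{val}_\varphi(z)$ be the fraction of its clauses satisfied by $z\in\{0,1\}^\nu$. Call $\varphi$ *far* if $\mathrm{val}_\varphi(z)\le 9/10$ for all $z$. We use three published results.

**Property 1.**

(i) (Håstad 2001.) There is a polynomial-time map from Boolean formulas to 3-CNF formulas that sends satisfiable formulas to satisfiable ones and unsatisfiable formulas to far ones.

(ii) (Yannakakis 1991; Gouveia, Parrilo and Thomas 2013.) Suppose a convex set is a projection of a polyhedron with $s$ inequalities. Then every matrix of slacks of points of the set in valid affine inequalities has nonnegative rank at most $s+1$. For a projection of a spectrahedron of order $s$, the same bound holds for the positive semidefinite (psd) rank.

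(iii) Fix $\kappa\in(9/10,1)$. Consider the matrix $(\kappa-\mathrm{val}_\varphi(z))$, indexed by the far formulas on $\nu$ variables and by all assignments. Its nonnegative rank is $2^{\nu^{\Omega(1)}}$ (Kothari, Meka and Raghavendra 2017). Its psd rank is $\nu^{\Omega(\log\nu/\log\log\nu)}$ (Lee, Raghavendra and Steurer 2015). These are the matrix forms of their lower bounds for Max-3SAT.

## 3. Tractable Reformulation and Its Error

For a nonempty compact set $V$, define
$$U(V)=\operatorname{conv}\{u:(u,v)\in V\},\qquad \underline v_i(V)=\min\{v_i:(u,v)\in V\}.$$
We call $\underline v(V)$ the *corner* of $V$. With $V_j=V(\zeta^j,\theta)$, the *rectangular reformulation* replaces $\mathcal Z_\theta$ by

$$\overline{\mathcal Z}_\theta(x)=\frac1N\sum_{j=1}^N\inf_y\Big\{q^\top y+\max_{u\in U(V_j)}u^\top Q^\top y:\ T(x)\underline v(V_j)+Wy\ge h(x)\Big\}.\tag{3}$$

When $\Xi$ is the whole space, this is the formula in Xie's Theorem 1.

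For compact sets $V\subseteq V'$, define the *gap*

$$G(V,V')=\max_{\bar u\in U(V)}\ \max_{w\ge0,\ e^\top w\le1}\ \min_{(u,v)\in V'}\big\{L_q\|u-\bar u\|+L_T\,w^\top(v-\underline v(V))\big\},\tag{4}$$

and write $G(V)=G(V,V)$. The second set allows a comparison with a larger radius.

For fixed $\bar u$, apply the minimax theorem to $w$ and the compact set $\operatorname{conv}\{(\|u-\bar u\|,v):(u,v)\in V'\}$. This gives

$$G(V,V')=\max_{\bar u\in U(V)}\ \min_{\mathbb Q}\big\{L_q\,\mathbb E_{\mathbb Q}\|u-\bar u\|+L_T\|(\mathbb E_{\mathbb Q}v-\underline v(V))_+\|\big\},\tag{5}$$

where $\mathbb Q$ ranges over finitely supported distributions on $V'$.

**Theorem 1.** *Assume (A1) and (A2). Let $\theta'\ge\theta$ and $V_j'=V(\zeta^j,\theta')$. For every $x\in X$,*
$$\mathcal Z_\theta(x)\le\overline{\mathcal Z}_\theta(x)\le\mathcal Z_{\theta'}(x)+\frac1N\sum_{j=1}^NG(V_j,V_j').$$

*Proof.* Fix $j$, suppress $x$, and write $\underline v=\underline v(V_j)$. Since $U(V_j)$ is compact and convex, the minimax theorem shows that the $j$th term of (3) equals $\max_{\bar u\in U(V_j)}Z(\bar u,\underline v)$. The first inequality follows from Lemma 1 and monotonicity in $v$.

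For the second, fix $\bar u$ and let $\mathbb Q$ attain the minimum in (5). Put $\bar v=\mathbb E_{\mathbb Q}v$ and $\tau=\|(\bar v-\underline v)_+\|$. Using (A2), monotonicity, convexity and (A2) again,
$$\begin{aligned}
Z(\bar u,\underline v)&\le Z(\bar u,\max\{\underline v,\bar v\})+L_T\tau\le Z(\bar u,\bar v)+L_T\tau\\
&\le\mathbb E_{\mathbb Q}Z(\bar u,v)+L_T\tau\le\mathbb E_{\mathbb Q}Z(u,v)+L_q\mathbb E_{\mathbb Q}\|u-\bar u\|+L_T\tau .
\end{aligned}$$
The last expression is at most $\max_{V_j'}Z+G(V_j,V_j')$. ∎

The gap has a simple geometric meaning.

**Proposition 1.**

*(i) $G(V,V')=0$ if and only if, for every $\bar u\in U(V)$, some point of $\operatorname{conv}\{v:(\bar u,v)\in V'\}$ is at most $\underline v(V)$. This condition is preserved under products.*

*(ii) $G(V)=0$ if and only if $U(V)\times\{\underline v(V)\}\subseteq V$.*

*(iii) If $V=V_q\times V_T$, then $G(V)=L_qd_q+L_Td_T$, where*
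$$d_q=\max_{\bar u\in\operatorname{conv}V_q}\operatorname{dist}(\bar u,V_q),\qquad d_T=\operatorname{dist}(\underline v(V),\operatorname{conv}V_T).$$
*For a product of such sets, $d_q$ and $d_T$ are the maxima over the factors.*

*Proof.* The objective in (5) vanishes exactly when $u=\bar u$ almost surely and $\mathbb Ev\le\underline v(V)$. This gives the criterion in (i). If $V'=V$, then always $v\ge\underline v(V)$, so $v=\underline v(V)$ almost surely. This gives (ii). In (iii), the two terms of (5) can be minimized separately.

The statements on products hold because corners, slices and convex hulls are formed factor by factor, and the $L_\infty$ distance to a product is the largest distance to a factor. ∎

Two remarks follow.

(i) Suppose $\Xi$ is given as a product of finite unions of rational polyhedra. Each corner is then found by linear programming. The inner maximum in (3) is a sum over the factors of a maximum over the nonempty polyhedral pieces, and each piece can be dualized. Hence minimizing $c^\top x+\overline{\mathcal Z}_\theta(x)$ is a linear program of polynomial size.

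(ii) Taking $(u,v)=\zeta$ in (4) shows that $G(V(\zeta,\theta))\le(L_q+L_T)\theta$. The right-hand side is the error guaranteed by sample average approximation, which ignores the ambiguity.

## 4. Complexity Analysis

The rectangular bound is pessimistic because it lets every constraint parameter of a block reach its lowest value at once. This causes no error if the dual solution prices only one parameter in each block. We construct instances in which it is NP-hard to tell whether such a dual solution exists, or whether every useful dual solution spreads its prices in the proportions $w$ that attain (4). The objective parameters are handled by the same construction.

### 4.1. A Polyhedron with Integral or Nearly Uniform Outputs

The construction combines the sequence form of a behavioral strategy (Koller, Megiddo and von Stengel 1994) with the argument of the leftover hash lemma (Impagliazzo, Levin and Luby 1989).

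Fix positive integers $r$ and $M$. A *literal* is a pair $(i,a)\in[\nu]\times\{0,1\}$, and it is true under $z$ if $z_i=a$. A clause is a triple of literals. A *history* $H$ is a sequence of at most $r$ literals, and $H(i,a)$ denotes its extension by one literal.

Let $\Pi$ be the set of nonnegative vectors $(\pi,\sigma)$ such that

$$\pi_\emptyset=1,\qquad\pi_{H(i,0)}+\pi_{H(i,1)}=\pi_H,\qquad\sigma_{HC}+\sum_{(i,a)\in C}\pi_{H(i,a)}\ge\pi_H\tag{6}$$

for all histories with $|H|<r$, all $i\in[\nu]$, and all $(2\nu)^3$ clauses $C$. One can read $\pi$ as a randomized strategy for answering $r$ successive queries about variables. The vector $\sigma$ records clause violations.

For $I\in[\nu]^r$ and $a\in\{0,1\}^r$, let $(I,a)$ be the history with queries $I$ and answers $a$. By (6), $\sum_a\pi_{(I,a)}=1$.

Blocks are indexed by pairs $B=(I,g)$, where $g=(g_0,\dots,g_r)\in\mathbb Z_M^{r+1}$. The *output* of block $B$ is the probability vector $\lambda^B$ given by

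$$\lambda^B_k=\sum\Big\{\pi_{(I,a)}:\ g_0+\sum_{t=1}^rg_ta_t\equiv k\pmod M\Big\},\qquad k\in[M].$$

Let $\bar\lambda=e/M$. Because of the shift $g_0$,

$$M^{-(r+1)}\sum_g\lambda^{(I,g)}=\bar\lambda\qquad\text{for every } I \text{ and every point of }\Pi.\tag{7}$$

The polyhedron does not depend on a formula. A formula $\varphi$ enters only through weights. Let $D(C)$ be the fraction of its clauses equal to $C$, and let $\mu_i$ be the fraction of its literal occurrences that involve variable $i$. Let $\mu(H)$ and $\mu(I)$ be the products of the $\mu_i$ over the queries. Put

$$\alpha_I^\varphi=\mu(I),\qquad\gamma^\varphi_{HC}=\mu(H)D(C)/r.$$

**Lemma 2.**

*(i) For every assignment $z$ there is a point $(\pi^z,\sigma^z)\in\Pi$ whose outputs are all unit vectors, and which satisfies $(\gamma^\varphi)^\top\sigma^z=1-\mathrm{val}_\varphi(z)$ for every $\varphi$.*

*(ii) Let $\rho=59/60$. If $\varphi$ is far, then every $(\pi,\sigma)\in\Pi$ satisfies*
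$$\sum_{I,g}\frac{\alpha^\varphi_I}{M^{r+1}}\big\|\lambda^{(I,g)}-\bar\lambda\big\|_1\le\sqrt{M\big(\rho^{r/2}+40(\gamma^\varphi)^\top\sigma\big)}.$$

*Proof.* (i) Let $\pi^z_H=1$ if all literals of $H$ are true under $z$, and $\pi_H^z=0$ otherwise. Let $\sigma^z_{HC}=\pi^z_H$ if $z$ violates $C$, and $\sigma_{HC}^z=0$ otherwise. Then (6) holds, and each query sequence has exactly one answer sequence of weight one. Since $\sum_{|H|=t}\mu(H)\pi_H^z=1$ for each $t$, the identity follows.

(ii) Generate random histories $H_0=\emptyset,H_1,\dots,H_r$ as follows. At $H$, draw $i$ from $\mu$, and append $(i,a)$ with probability $\pi_{H(i,a)}/\pi_H$. A history $H$ is reached with probability $\mu(H)\pi_H$. When $\pi_H>0$, put
$$s_H=\sum_CD(C)\frac{\sigma_{HC}}{\pi_H},\qquad f_{H,i}=\min_{a\in\{0,1\}}\frac{\pi_{H(i,a)}}{\pi_H}\le\frac12 .$$
Then

$$\frac1r\sum_{t=0}^{r-1}\mathbb E\,s_{H_t}\le(\gamma^\varphi)^\top\sigma.\tag{8}$$

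*Small violation forces random answers.* At $H$, assign each variable its more likely answer, breaking ties arbitrarily. This assignment violates clauses of total weight at least $1/10$. In a violated clause $C$, each literal $(i,a)$ has conditional probability $f_{H,i}$. So (6) gives $\sigma_{HC}/\pi_H+\sum_{(i,a)\in C}f_{H,i}\ge1$. Averaging over all clauses,
$$s_H+3\sum_i\mu_if_{H,i}\ge\frac1{10}.$$
Call $H$ *good* if $s_H\le1/20$. At a good history, $\sum_i\mu_if_{H,i}\ge1/60$. Since $f^2+(1-f)^2\le1-f$ for $0\le f\le 1/2$,
$$\mathbb E[\pi_{H_{t+1}}\mid H_t=H]=\pi_H\sum_i\mu_i\big(f_{H,i}^2+(1-f_{H,i})^2\big)\le\rho\,\pi_H .$$
At any other history this expectation is at most $\pi_H$.

*Answer sequences rarely collide.* Let $R$ count the good histories among $H_0,\dots,H_{r-1}$. Iterating the preceding bounds gives $\mathbb E[\pi_{H_r}\rho^{-R}]\le1$.

By (8) and Markov's inequality, $\mathbb E(r-R)\le20r(\gamma^\varphi)^\top\sigma$. Hence $\Pr(R<r/2)\le40(\gamma^\varphi)^\top\sigma$. Since $\pi_{H_r}\le1$,

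$$\sum_I\alpha^\varphi_I\sum_a\pi_{(I,a)}^2=\mathbb E\,\pi_{H_r}\le\rho^{r/2}+40(\gamma^\varphi)^\top\sigma.\tag{9}$$

*Hashing makes the outputs nearly uniform.* Two distinct answer sequences differ by $\pm1$ in some coordinate. For uniform $g$, they therefore receive the same residue with probability exactly $1/M$. Thus, for each $I$,
$$\mathbb E_g\|\lambda^{(I,g)}-\bar\lambda\|_2^2=\mathbb E_g\|\lambda^{(I,g)}\|_2^2-\frac1M\le\sum_a\pi_{(I,a)}^2 .$$
Combine this with (9), the bound $\|\cdot\|_1\le\sqrt M\|\cdot\|_2$, and Jensen's inequality. ∎

### 4.2. Hard Instances for an Arbitrary Support

Fix a closed set $\Xi$, a rational point $\zeta\in\Xi$, and rational radii $0<\theta\le\theta'$. Write
$$V=V(\zeta,\theta),\qquad V'=V(\zeta,\theta'),\qquad G=G(V,V').$$
A *power instance* is an instance of (1) that satisfies (A1) and (A2), has support $\Xi^n$ for some $n$, and has the single sample $(\zeta,\dots,\zeta)$.

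**Lemma 3.** *Fix $\varepsilon>0$. There are constants $r$, $M$ and $\Lambda\ge20\varepsilon$ such that, given $\nu$, one can construct in time polynomial in $\nu$ a power instance with the following properties. Its decisions are $x=(\alpha,\gamma)$, where $\alpha$ is a probability vector on $[\nu]^r$ and $0\le\gamma\le e$. Moreover:*

*(i) $\mathcal Z_\theta(\alpha,\gamma)\ge-\Lambda\gamma^\top\sigma^z$ for every decision and every assignment $z$.*

*(ii) $\mathcal Z_{\theta'}(\alpha^\varphi,\gamma^\varphi)\le-G+\varepsilon$ for every far formula $\varphi$.*

*Proof.* *Step 1: one block.* We find $M$ and rational data $\beta_k$, $\hat u_k$ and $b_k\ge0$, for $k\in[M]$, such that
$$\psi(\lambda,u,v)=\sum_k\lambda_k\big(\beta_k-L_Tb_k^\top v\big)-L_q\Big\|u-\sum_k\lambda_k\hat u_k\Big\|$$
has three properties:

- (a) $\frac1M\sum_ke^\top b_k\le1$.
- (b) For each $k$ there is $\xi_k\in V$ with $\psi(e_k,\xi_k)\ge0$.
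- (c) $\psi(\bar\lambda,\xi)\le-G+\varepsilon/2$ for all $\xi\in V'$.

First allow real data. Let $(\bar u,w)$ attain (4), write $\underline v=\underline v(V)$, and take $M>m_2$.

For $k\le m_2$, choose $\xi_k\in V$ whose $k$th constraint parameter equals $\underline v_k$. Set $b_k=Mw_ke_k$ and $\beta_k=L_TMw_k\underline v_k$.

For $k>m_2$, set $b_k=0$ and $\beta_k=0$. Write $\bar u$ as a convex combination of the objective parts of finitely many points of $V$. Choose the remaining $\xi_k$ among these points, with frequencies that tend to the coefficients as $M\to\infty$.

For every $k$, let $\hat u_k$ be the objective part of $\xi_k$. Then (a) holds, (b) holds with equality, and $\frac1M\sum_k\hat u_k\to\bar u$. On $V'$, definition (4) gives
$$\psi(\bar\lambda,u,v)=-L_Tw^\top(v-\underline v)-L_q\Big\|u-\frac1M\sum_k\hat u_k\Big\|\le-G+L_q\Big\|\bar u-\frac1M\sum_k\hat u_k\Big\|.$$
Fix $M$ so that the last term is at most $\varepsilon/4$.

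Now round $b_k$ down to a nonnegative rational vector, replace $\hat u_k$ by a nearby rational vector, and round $\beta_k$ up just enough to keep (b). These changes can be arbitrarily small and $V'$ is compact, so (c) holds.

By compactness there is also a constant $K$ such that $|\psi(\lambda,\xi)-\psi(\bar\lambda,\xi)|\le K\|\lambda-\bar\lambda\|_1$ for all $\xi\in V'$. Choose integers $r$ and $\Lambda\ge20\varepsilon$ with
$$K\sqrt M\rho^{r/4}\le\varepsilon/4,\qquad10K^2M/\Lambda\le\varepsilon/4 .$$

*Step 2: the recourse function.* Use the $n=\nu^rM^{r+1}$ blocks of Section 4.1. Give block $B=(I,g)$ the weight $\omega_B=\alpha_I/M^{r+1}$, so that the weights sum to one. Define

$$Z(x,\xi)=\max_{(\pi,\sigma)\in\Pi}\Big\{\sum_B\omega_B\,\psi(\lambda^B,\xi_B)-\Lambda\gamma^\top\sigma\Big\}.\tag{10}$$

To put this in the form (2), replace the norm in block $B$ by a variable $t_B\ge0$ subject to
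$$u_B-\sum_k\lambda_k^B\hat u_k=s_B^+-s_B^-,\qquad s_B^++s_B^-\le t_Be,\qquad s_B^\pm\ge0 .$$
Add slack variables, and collect all variables in a vector $\chi$. Then (10) reads
$$\max_{\chi\ge0}\{(h(x)-T(x)v)^\top\chi:\ W^\top\chi=Qu+q\}.$$
Here $W$, $Q$ and $q$ do not depend on $x$, while $h$ and $T$ are linear in $x$. We have $T(x)\ge0$ because $b_k\ge0$ and each $\lambda_k^B$ is a sum of entries of $\pi$. The program has polynomial size, and it is feasible and bounded for every $\xi$. Its dual is a recourse problem (2) with the same value.

For fixed $(\pi,\sigma)$, the objective of (10) is $L_q$-Lipschitz in $u$. Its Lipschitz constant in $v$ is at most
$$L_T\sum_B\omega_B\sum_k\lambda^B_k\,e^\top b_k=\frac{L_T}M\sum_ke^\top b_k\le L_T,$$
by (7) and (a). Taking the maximum preserves these bounds, so (A2) holds.

*Step 3: the two estimates.* For (i), use $(\pi^z,\sigma^z)$ in (10). In each block with output $e_k$, take the point $\xi_k$ from (b). The resulting realization lies in $V^n$, and (i) follows from Lemma 1.

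For (ii), let $\varphi$ be far, $x=(\alpha^\varphi,\gamma^\varphi)$ and $\xi\in(V')^n$. Lemma 2(ii) gives

$$\begin{aligned}
Z(x,\xi)&\le\sum_B\omega_B\psi(\bar\lambda,\xi_B)+K\sqrt M\rho^{r/4}+\max_{s\ge0}\big(K\sqrt{40Ms}-\Lambda s\big)\\
&\le\sum_B\omega_B\psi(\bar\lambda,\xi_B)+\varepsilon/2,
\end{aligned}\tag{11}$$

because the maximum equals $10K^2M/\Lambda$. Now apply (c). ∎

### 4.3. Matching Lower Bounds

**Theorem 2.** *Fix $\Xi,\zeta,\theta,\theta'$ as in Section 4.2, and let $0<\varepsilon<G$.*

*(i) Given a power instance and a decision $x$, it is NP-hard to distinguish $\mathcal Z_\theta(x)\ge0$ from $\mathcal Z_{\theta'}(x)\le-G+\varepsilon$.*

*(ii) Let $\theta'=\theta$. Unless P = NP, no polynomial-time algorithm finds, for every power instance, a decision of cost at most $\mathrm{OPT}+G-\varepsilon$. This holds even when $X$ is a simplex of fixed dimension.*

*(iii) Let $\theta'=\theta$. There are power instances of size polynomial in $\nu$ with the following property. Suppose that $F$ satisfies*
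$$\mathcal Z_\theta\le F\le\mathcal Z_\theta+G-\varepsilon\quad\text{on }X.$$
*Then every linear extended formulation of the epigraph of $F$ over $X$ has $2^{\nu^{\Omega(1)}}$ inequalities, and every semidefinite one has order $\nu^{\Omega(\log\nu/\log\log\nu)}$.*

*Proof.* (i) Take $x=(\alpha^\varphi,\gamma^\varphi)$ in Lemma 3. If $z$ satisfies $\varphi$, then $(\gamma^\varphi)^\top\sigma^z=0$, so $\mathcal Z_\theta(x)\ge0$. If $\varphi$ is far, Lemma 3(ii) applies. Property 1(i) completes the reduction.

(ii) We use a pruning argument familiar from the study of membership comparable sets (Ogihara 1995). Fix an integer $J>2G/\varepsilon$. We first show that the assumed algorithm can delete one of $J$ given Boolean formulas $\Phi_1,\dots,\Phi_J$ without ever deleting the only satisfiable one.

For each $k\in[J]$, apply the reduction of (i), with $\varepsilon/2$ in place of $\varepsilon$, to $\bigvee_{i\ne k}\Phi_i$. Fix the decision supplied by that reduction. This yields a recourse function $Z^k$ with worst-case value $\tau_k$.

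Place the functions $Z^k$ on disjoint groups of blocks. Let $X$ be the probability simplex in $\mathbb R^J$, and set $c=0$ and $Z=\sum_kx_kZ^k$. The factors $x_k$ multiply only the dual objectives, so this is again a power instance. Its objective is $\sum_kx_k\tau_k$.

Suppose $\Phi_{k^*}$ is the only satisfiable formula. Then $\tau_{k^*}\le-G+\varepsilon/2$, and $\tau_k\ge0$ for all other $k$. The returned decision therefore satisfies
$$(1-x_{k^*})(G-\varepsilon/2)\le G-\varepsilon,$$
so $x_{k^*}\ge\varepsilon/(2G)>1/J$. Deleting a formula with the smallest $x_k$ thus keeps $\Phi_{k^*}$. If no formula or at least two formulas are satisfiable, any deletion is harmless.

To decide SAT, maintain a list of restrictions of the input formula. At each step, branch on the next variable in every member, and then prune the list to fewer than $J$ members. The list contains a satisfiable formula exactly when the input is satisfiable. After all variables are fixed, its members are constants. Hence P = NP.

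(iii) Use the instance of Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$, so that $\Lambda\ge10\varepsilon$. For far $\varphi$ we have $F(\alpha^\varphi,\gamma^\varphi)\le-\varepsilon/2$. So the point $(\alpha^\varphi,\gamma^\varphi,-\varepsilon/2)$ lies in the epigraph.

By Lemma 3(i), the inequality $t+\Lambda\gamma^\top\sigma^z\ge0$ is valid for all points $(\alpha,\gamma,t)$ of the epigraph. Its slack at the point just described is
$$\Lambda(1-\mathrm{val}_\varphi(z))-\frac\varepsilon2=\Lambda(\kappa-\mathrm{val}_\varphi(z)),\qquad\kappa=1-\frac{\varepsilon}{2\Lambda}\in[0.95,1).$$
Property 1(ii) and (iii) give the size bounds. ∎

Theorems 1 and 2 together determine the threshold.

**Theorem 3.** *Let $\mathcal C$ be a class of supports that is closed under Cartesian powers, each given as a product of finite unions of rational polyhedra. Fix a rational $\theta>0$ and put*
$$\Gamma=\sup\{G(V(\zeta,\theta)):\ \Xi\in\mathcal C,\ \zeta\in\Xi\text{ rational}\}.$$
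*Consider the instances with support in $\mathcal C$ that satisfy (A1) and (A2).*

*(i) The rectangular reformulation is a linear program of polynomial size. Its optimal decisions cost at most $\mathrm{OPT}+\Gamma$.*

*(ii) Let $0\le\Gamma'<\Gamma$. Unless P = NP, no polynomial-time algorithm guarantees cost $\mathrm{OPT}+\Gamma'$. Unconditionally, no linear or semidefinite formulations of polynomial size always lie between $\mathcal Z_\theta$ and $\mathcal Z_\theta+\Gamma'$.*

*Proof.* The size bound is remark (i) in Section 3. Theorem 1 gives $\mathcal Z_\theta\le\overline{\mathcal Z}_\theta\le\mathcal Z_\theta+\Gamma$, which implies the cost bound. For (ii), choose $\Xi$ and $\zeta$ with $G>\Gamma'$, and apply Theorem 2 with $\varepsilon=(G-\Gamma')/2$. ∎

The lower bound has two further consequences.

(i) *Enlarging the radius.* Fix $\Xi$ and $\theta\le\theta'$. If $G(V(\zeta,\theta),V(\zeta,\theta'))=0$ for every rational $\zeta\in\Xi$, then $\overline{\mathcal Z}_\theta(x)\in[\mathcal Z_\theta(x),\mathcal Z_{\theta'}(x)]$ on all powers of $\Xi$. Otherwise it is NP-hard to compute any number in this interval.

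For example, let $\Xi=\{v:v_1+v_2\ge v_3\}$. The point $\zeta-\theta(1,1,2)$ lies in $\Xi$ and below the corner, so $\theta'=2\theta$ suffices. At $\zeta=0$ the corner is $-\theta e$, and every point of $\Xi$ below it has $v_3\le-2\theta$. So every $\theta'\in[\theta,2\theta)$ is NP-hard.

(ii) *The sign condition.* The line $\{(t,-t):t\in\mathbb R\}$ has $d_T=\theta$. Using $t$ as the parameter of each block turns its power instances into instances with support $\mathbb R^n$ and a technology matrix of mixed signs. So, without (A1) and unless P = NP, no polynomial-time algorithm improves on the constant $L_T\theta$ guaranteed by sample average approximation. This strengthens the $L_\infty$ case of Xie's Proposition 5.

### 4.4. Random Samples

Hardness persists when the samples are drawn at random after the recourse problem is fixed.

**Proposition 2.** *Let $m_1=0$, let $\Xi$ be compact, and fix a rational $\theta>0$. Let $\mathbb P_0$ have finitely many rational atoms in $\Xi$, with rational probabilities. Suppose that $V(\zeta,\theta)$ has no least element for some atom $\zeta$. Then there is $\delta>0$ with the following property. Draw any prescribed polynomial number of samples independently from $\mathbb P_0^{\otimes n}$. Unless NP ⊆ BPP, no polynomial-time algorithm estimates $\mathcal Z_\theta(x)$ within $\delta/3$, with probability at least $0.9$, for every decision and every recourse problem on $\Xi^n$ that satisfies (A1) and (A2).*

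*Proof.* Write $\underline v(\zeta)$ for the corner of $V(\zeta,\theta)$. Put
$$\tau=-\frac{L_T}{m_2}\mathbb E\,e^\top\underline v(\zeta),\qquad\delta=\frac{L_T}{m_2}\mathbb E\min_{v\in V(\zeta,\theta)}e^\top(v-\underline v(\zeta))>0 .$$
Use (10) with $M=m_2\ge2$ and $\psi(\lambda,v)=-L_T\lambda^\top v$. Choose $r$ and $\Lambda$ so that (11) holds on all of $\Xi^n$ with $\varepsilon=\delta/10$. Let $x=(\alpha^\varphi,\gamma^\varphi)$.

If $z$ satisfies $\varphi$, let $e_{k(B)}$ be the outputs of $\pi^z$. Then
$$\mathcal Z_\theta(x)\ge-\frac{L_T}N\sum_{j,B}\omega_B\,\underline v_{k(B)}(\zeta_B^j).$$
By (7), the right-hand side has mean $\tau$. If $\varphi$ is far, (11) gives
$$\mathcal Z_\theta(x)\le\frac\delta{20}-\frac{L_T}{Nm_2}\sum_{j,B}\omega_B\min_{v\in V(\zeta^j_B,\theta)}e^\top v .$$
This right-hand side has mean $\tau-0.95\delta$.

Both are weighted sums of independent bounded variables, with variance $O(\sum_B\omega_B^2)=O(M^{-r})$. For a large constant $r$, Chebyshev's inequality puts each within $\delta/20$ of its mean with probability at least $0.9$. Comparing the estimate with a rational number close to $\tau-\delta/2$ then distinguishes the two cases with probability at least $0.8$. ∎

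## 5. Polyhedral Supports: A Classification

In this section $m_1=0$. By Proposition 1(iii), adding a separate convex support for the objective parameters would not change any gap. We begin with one inequality.

**Proposition 3.** *Let $\Xi=\{v:a^\top v\ge\beta\}$, where $A=\sum_i(a_i)_+>0$. Let $\zeta\in\Xi$ have slack $s=a^\top\zeta-\beta$. Then $V(\zeta,\theta)$ has*
$$d_T=\frac1A\min\big\{(\theta e^\top a-s)_+,\ 2\theta(A-\max_ia_i)\big\}.$$

*Proof.* Write $v=\zeta-\theta e+y$. The constraints become $y\in[0,2\theta]^{m_2}$ and $a^\top y\ge D$, where $D=\theta e^\top a-s\le\theta A$. If $D\le0$, then $y=0$ is feasible and $d_T=0$.

Suppose $D>0$. The corner has $\underline y_i=0$ if $a_i\le0$, and
$$\underline y_i=(D-2\theta(A-a_i))_+/a_i\quad\text{if }a_i>0 .$$
The latter is positive only if $a_i>A/2$, which holds for at most one index. Hence
$$D-a^\top\underline y=\min\{D,\ 2\theta(A-\max_ia_i)\}=:A\tau .$$
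Every feasible $y$ satisfies $y\ge\underline y$ and $a^\top(y-\underline y)\ge A\tau$. Thus $d_T\ge\tau$.

Conversely, add $\tau$ to each coordinate of $\underline y$ with $a_i>0$. The result satisfies the inequality. It lies in the cube because $\tau\le\theta$ and $\underline y\le\theta e$. ∎

For a set $\mathcal A$ of rational vectors, let $\mathcal C(\mathcal A)$ consist of the nonempty polyhedra described by finitely many inequalities $a^\top v_S\ge\beta$. Here $a\in\mathcal A$, $S$ is a tuple of distinct coordinates, and $\beta$ is any rational number. Different inequalities may share coordinates. This class is closed under powers.

**Theorem 4.** *Fix a rational $\theta>0$. The class $\mathcal C(\mathcal A)$ has $\Gamma=0$ if and only if*

*(a) every $a\in\mathcal A$ has at most one positive entry, or*

*(b) every $a\in\mathcal A$ satisfies $e^\top a\le0$.*

*Under (A1) and (A2), the linear program (3) is therefore exact in these two cases. In every other case some constant additive error is unattainable in polynomial time, unless P = NP.*

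*Proof.* Case (a) is the structure studied by Cottle and Veinott (1972). Each inequality is preserved under componentwise minima, and so is the cube. The corner is the componentwise minimum of $m_2$ points of $V(\zeta,\theta)$, so it lies in that set. In case (b), the point $\zeta-\theta e$ lies in $\Xi$ and is the corner. In both cases Proposition 1(ii) gives $\Gamma=0$.

Now suppose that $a\in\mathcal A$ has at least two positive entries and that $a'\in\mathcal A$ has a positive sum. If either vector has both properties, Proposition 3 with $s=0$ gives $\Gamma>0$.

Otherwise $a'$ has exactly one positive entry. With right-hand side zero, its inequality reads $v_0\ge\sum_i\kappa_iv_i$, where $\kappa_i\ge0$ and $\kappa=\sum_i\kappa_i<1$. Impose $a^\top v\ge0$ on one group of coordinates. To each coordinate with $a_i<0$, attach a tree of depth $t$ of the $a'$-inequalities, using new coordinates. Take $\zeta=0$. By induction on the depth, each coordinate with $a_i<0$ is at least $-\kappa^t\theta$ on $V(0,\theta)$.

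Number the coordinates so that $0<a_1\le a_2$. The point $\theta(e_2-e_1)$ is feasible, so $\underline v_1=-\theta$. Also $\underline v\le0$. Therefore
$$a^\top\underline v\le-a_1\theta+\kappa^t\theta\sum_{a_i<0}|a_i|,$$
which is negative for large $t$. The corner is then infeasible, so $\Gamma>0$. Theorem 3 gives the remaining assertions. ∎

Family (a) includes bounds and ramp limits $|v_i-v_j|\le\beta$. Family (b) includes limits on second differences. Its tractability depends on the cube being centered at a point of the support, as it is in a Wasserstein model.

A small radius does not remove the difficulty.

**Proposition 4.** *For a nonempty rational polyhedron $\Xi$, exactly one of the following holds.*

*(i) $d_T=0$ for every $\zeta\in\Xi$ and every $\theta\ge0$.*

*(ii) There are a rational $\zeta\in\Xi$ and $\kappa>0$ such that $d_T=\kappa\theta$ for all sufficiently small $\theta$.*

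*Proof.* The alternatives exclude each other. For small $\theta$ we have $V(\zeta,\theta)=\zeta+\theta K_\zeta$, where $K_\zeta$ is the intersection of the tangent cone at $\zeta$ with the unit cube. The set $K_\zeta$ is constant on the relative interior of each face, and each such relative interior contains rational points. So, if (ii) fails, every $K_\zeta$ has a least element $\eta(\zeta)\le0$. We show that (i) follows.

Fix $\zeta$, and let $\underline v(\theta)$ be the corner at radius $\theta$. Each coordinate is the value of a parametric linear program, so it is continuous and convex in $\theta$. Suppose that $\theta_0=\inf\{\theta:\underline v(\theta)\notin\Xi\}$ is finite. Then $\zeta'=\underline v(\theta_0)$ lies in $\Xi$. For small $t>0$, the point $\hat v=\zeta'+t\eta(\zeta')$ is the least element of $V(\zeta',t)\subseteq V(\zeta,\theta_0+t)$.

If $\eta_i(\zeta')=-1$, then $\underline v_i(\theta_0+t)\le\underline v_i(\theta_0)-t$. Convexity gives $\underline v_i(\theta_0)\le\zeta_i-\theta_0$, and hence $\zeta_i'=\zeta_i-\theta_0$. So every constraint of the small cube that is active at $\hat v$ is also a constraint of the large cube.

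Consequently, for any $v\in V(\zeta,\theta_0+t)$, a short initial part of the segment from $\hat v$ to $v$ lies in $V(\zeta',t)$. This implies $v\ge\hat v$. Thus $\underline v(\theta_0+t)=\hat v\in\Xi$ for all small $t$, which contradicts the definition of $\theta_0$. ∎

On the powers of a fixed polyhedron, then, either (3) is always exact, or the best polynomial-time error is of order $\theta$ as $\theta\to0$ (unless P = NP).

## 6. Summary of Main Results and Formulation Recommendations

Table 1 lists thresholds for the class of all powers of one block. The entries follow from Propositions 1 and 3 and Theorem 4, with two short calculations.

- In the fifth row, take $\zeta=0$. The corner is $(-\theta,-\theta,0)$, and every feasible point has $\max\{v_1,v_2\}\ge0$. So $d_T$ attains its largest possible value $\theta$.
- In the sixth row, the corner is $0$, and a nearest point of the convex hull is $(1-k/b)e$.

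**Table 1.** Best additive error in polynomial time under (A1) and (A2), unless P = NP.

| Support of one block | Radius | Threshold $\Gamma$ |
|---|---|---|
| Bounds and ramp limits on $v$ | $\theta>0$ | $0$ |
| $v_1+v_2\ge2v_3$ | $\theta>0$ | $0$ |
| $v_1+v_2\ge v_3$ | $\theta>0$ | $L_T\theta/2$ |
| $v_1+v_2\ge0$ | $\theta>0$ | $L_T\theta$ |
| $v_1+v_2\ge2v_3$ and $v_3\ge0$ | $\theta>0$ | $L_T\theta$ |
| $v\in\{0,1\}^b$ with at most $k$ zeros, $1\le k\le b$ | $\theta\ge1$ | $L_T(1-k/b)$ |
| $u\in\{0,1\}$ | $\theta\ge1$ | $L_q/2$ |

The last row shows that the continuous relaxation behind Xie's Theorem 4(ii) remains optimal in the worst case when its integrality hypothesis is dropped.

For a given data set, the results suggest two cases.

**Case 1.** Every $V_j$ contains $U(V_j)\times\{\underline v(V_j)\}$. Then (3) is exact and needs one recourse vector per sample.

**Case 2.** Some $V_j$ does not. Then (3) is conservative by at most the average gap. A guarantee below $\Gamma$ has to rely on something beyond the class of supports, such as favorable samples, a small number of blocks, or a structured recourse matrix.

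## 7. Conclusion

We considered the $L_\infty$ reference distance, nonnegative technology matrices and Lipschitz recourse. For the classes of supports in Theorem 3, Xie's reformulation extends to a linear program that attains the best additive guarantee possible in polynomial time, unless P = NP. No polynomial-size linear or semidefinite upper bound has a smaller constant error. The argument uses the fact that an $L_\infty$ ball splits across blocks. Exact thresholds for other reference distances, and for structured recourse such as network flows, are not determined here.
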